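# UNREACHABLE SOLUTIONS AND PSPACE-HARDNESS FOR THE NON-INTERIOR HOMOTOPY-SMOOTHING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy-smoothing method of Chen, Wan and Cho solves a coercive equilibrium problem from almost every starting point in $\mathbb R^n$. We show that this freedom may give almost no control over the solution found. Let $n\ge2$, let the feasible set have an interior point, and let the smoothing satisfy a local condition that standard smoothings meet. For each $k\ge3$ we construct a $C^1$-open set of problems with $2k+1$ nondegenerate solutions, $k+1$ of them of index $+1$, such that the regular paths from all starting points together reach at most two solutions. Moreover, approximating any reachable solution is PSPACE-hard, although the dimension is fixed and all solutions are known in advance. For the unconstrained method the number two is optimal: among problems that have several solutions, all nondegenerate, and whose operator is a $C^1$-bounded perturbation of the identity, an open dense set has at least two reachable solutions.

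*Mathematics Subject Classification.* 90C33, 65H20, 68Q17.

*Key words and phrases.* Equilibrium problem, homotopy-smoothing method, starting point, index, PSPACE-hardness.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be a nonempty closed convex set with metric projection $\Pi_K$. Let $F(x,y)$ be a bifunction that vanishes on the diagonal and is convex and differentiable in $y$. The *equilibrium problem* (EP) asks for $x\in K$ such that
$$F(x,y)\ge0\quad\text{for all }y\in K.$$
Its solution set $\Theta$ is that of the variational inequality with operator $T(x)=F'_y(x,y)|_{y=x}$, which we assume to be of class $C^2$ on $\mathbb R^n$. Every such $T$ arises from $F(x,y)=\langle T(x),y-x\rangle$, so we specify problems by their operators.

Probability-one homotopies go back to Chow, Mallet-Paret and Yorke [5]. Fan and Yu [6] and Zhou and Yu [14] applied them to smoothed forms of Robinson's normal equation [10]. For (EP), Chen, Wan and Cho [4] took a smoothing $s(x,l)$ of $\Pi_K(x)$ and studied
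$$H(x,l):=(1-l)\,[T(s(x,l))+x-s(x,l)]+l(x-x^0)=0.\tag{1.1}$$
They assumed that there are nonempty bounded sets $B_0,B_1\subseteq K$ such that
$$\text{each }x\in K\setminus B_1\text{ admits }y\in B_0\text{ with }\langle T(x),x-y\rangle>0.\tag{1.2}$$
Their main theorem says that, for almost every $x^0\in\mathbb R^n$, feasible or not, a smooth path leads from $(x^0,1)$ to the solution set. In their Example 2.12, varying $x^0$ produces all of $\Theta$.

One may hope to strengthen the theorem in this direction. Orientation rules out solutions of index $-1$. But must the solutions of index $+1$, or at least a fixed fraction of them, be reached from suitable starting points? And can a user who is free to choose $x^0$ name even one possible output of the method?

Related negative results are known for other path-following methods. Shapley [11] discussed equilibria that the Lemke–Howson algorithm cannot reach. Balthasar [2] found generic coordination games in which an equilibrium of index $+1$ is generically missed by the van den Elzen–Talman algorithm. Hirsch, Papadimitriou and Vavasis [9] obtained lower bounds for fixed point computation by hiding long paths in a map. Goldberg, Papadimitriou and Savani [8] proved that finding the end of a homotopy path is PSPACE-complete when the initial map is prescribed. They also treated the Lemke–Howson algorithm with a free choice among its finitely many initial labels. Later, Goldberg [7] proved PSPACE-completeness for planar Sperner and Brouwer paths that start on the boundary. These hardness results do not cover a starting point that may be placed anywhere, for instance next to a known solution.

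This paper answers both questions negatively, the second under the assumption $\mathrm P\ne\mathrm{PSPACE}$. The results hold for every $n\ge2$, every $K$ with an interior point and every smoothing that satisfies Assumptions 2.1 and 2.2 below. They cover all regular starting points at once, and they survive $C^1$ perturbations of a size independent of the encoded computation. For $K=\mathbb R^n$ and $s(x,l)=x$, where (1.1) is the classical fixed point homotopy, we also show that our bound of two reachable solutions is sharp.

## 2. Main results

Write $\|P\|_{C^1}=\sup\|P\|+\sup\|P'\|$, and let $I$ be the identity. Our first assumption is that of [4].

**Assumption 2.1.** The map $s:\mathbb R^n\times[0,1]\to K$ is $C^2$ for $l>0$, and there are $c,\gamma>0$ with
$$\|s(x,l)-\Pi_K(x)\|\le cl,\qquad\langle\Pi_K(x)-x,\;s(x,l)-\Pi_K(x)\rangle\le\gamma l.$$

**Assumption 2.2.** For some $\bar x\in\operatorname{int}K$, the map $s$ has a $C^2$ extension to a neighbourhood of $(\bar x,0)$ in $\mathbb R^{n+1}$, and $s'_l(x,0)=0$ for $x$ near $\bar x$.

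Both assumptions hold for $s(x,l)=x$ on $\mathbb R^n$ and for $s_i=\frac12\big(x_i+\sqrt{x_i^2+4l^2}\big)$ on $\mathbb R^n_+$. For any $K$ with an interior point, they hold for the average of $\Pi_K(x+lw)$ against a smooth even probability density supported in $\|w\|\le1$ (cf. [13]). Indeed, this average equals $x$ near $(\bar x,0)$, and $d=\Pi_K(x+lw)-\Pi_K(x)$ satisfies $\|d\|\le l$ and $\langle\Pi_K(x)-x,d\rangle\le\langle lw-d,d\rangle\le l^2/4$.

We may take $\bar x$ rational, and we translate it to the origin.

**Definition 2.3.** Let $\Gamma$ be the component of $H^{-1}(0)\subseteq\mathbb R^n\times(0,1]$ containing $(x^0,1)$. The starting point $x^0$ is *regular* if $H'$ has rank $n$ on $\Gamma$. Then $\Gamma$ is a half-open arc $(x(\xi),l(\xi))$, parametrized by arc length from $(x^0,1)$.

A solution $y\in\Theta$ is *reachable* if $l(\xi)\to0$ and $\Pi_K(x(\xi))\to y$ for some regular $x^0$. It is *nondegenerate* if $y\in\operatorname{int}K$ and $\det T'(y)\ne0$, and its *index* is then the sign of this determinant.

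Since $H'_{x^0}=-lI$, the parameterized Sard theorem [1] shows that almost every $x^0$ is regular. Below, a *formula* is a closed quantified Boolean formula in prenex form. Deciding its truth is PSPACE-complete [12].

**Theorem 2.4.** *Let $n\ge2$ and $k\ge3$, and let Assumptions 2.1 and 2.2 hold. There are $\eta>0$ and $2k+1$ disjoint closed balls in $\operatorname{int}K$, four of which are named $U_1^\pm,U_2^\pm$, with the following property. Every formula $\Psi$ determines a $C^2$ map $T_\Psi$ such that, for each $C^2$ map $T$ with $\|T-T_\Psi\|_{C^1}\le\eta$:*

(1) *Condition (1.2) holds, and (EP) has exactly $2k+1$ solutions, one in each ball. All are nondegenerate, and $k+1$ have index $+1$.*

(2) *From every regular starting point in $\mathbb R^n$, the path converges to a solution. This solution lies in $U_1^+\cup U_2^+$ if $\Psi$ is true, and in $U_1^-\cup U_2^-$ if $\Psi$ is false.*

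*The solutions for $T_\Psi$ are the centres of the balls. The map $T_\Psi$ and its first two derivatives can be evaluated exactly at a rational point in time polynomial in the lengths of $\Psi$ and of the point.*

**Theorem 2.5.** *Let $K=\mathbb R^n$ and $s(x,l)=x$. Let $\mathcal X$ be the set of $C^2$ maps $T$ with $\|T-I\|_{C^1}<\infty$ that have at least two zeros, all nondegenerate. The maps with at least two reachable solutions form a $C^1$-open dense subset of $\mathcal X$. For $T\in\mathcal X$, each reachable solution is reached from a nonempty open set of starting points.*

The proof of Theorem 2.4 encloses the unwanted solutions in a region of $(x,l)$-space whose shape depends on $\Psi$. Part of its boundary can only be crossed outwards. Entering through the remaining part constrains $x^0$ so that the path cannot go on to a solution of index $+1$. We prepare this in five lemmas, the first of which is standard (see [1]).

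**Lemma 2.6.** *Let Assumption 2.1 hold, let $T-I$ be bounded, let $\Theta$ be finite and let $x^0$ be regular. Then $\Gamma$ converges to $(y-T(y),0)$ for some $y\in\Theta$, and along $\Gamma$*
$$\operatorname{sgn}\dot l=-\operatorname{sgn}\det H'_x.\tag{2.1}$$

*Proof.* On $\Gamma$ we have $x=lx^0-(1-l)(T(s)-s)$, so $\Gamma$ is bounded. Each set $\Gamma\cap\{l\ge l_0\}$ with $l_0>0$ is therefore compact, and $l(\xi)\to0$. The limit set of $x(\xi)$ is connected and consists of zeros of $T(\Pi_K(x))+x-\Pi_K(x)$. These are the finitely many points $y-T(y)$ with $y\in\Theta$, so $x(\xi)$ converges.

Let $\Delta$ be the determinant of $H'$ with the unit tangent appended as a last row. It never vanishes, and Cramer's rule gives $\dot l\,\Delta=\det H'_x$. At the start $H'_x=I$ and $\dot l<0$, so $\Delta<0$ throughout. □

A *board* is a rectangular array of cells coloured $+$ or $-$. A *chain* is a sequence of distinct cells of one colour in which consecutive cells share a side. The next lemma is the familiar series-parallel encoding of formulas (cf. [3]).

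**Lemma 2.7.** *A formula $\Psi$ with $r$ quantifiers determines a board $\mathcal B$ with at most $2^{r+1}$ rows and at most $2^{r+1}$ columns. If $\Psi$ is true, a $+$ chain joins its left and right sides. If $\Psi$ is false, a $-$ chain joins its top and bottom. The colour of a cell is computable in polynomial time.*

*Proof.* For $r=0$ take one cell, coloured $+$ exactly when $\Psi$ is true. Otherwise, the two values of the first variable give two boards of equal size. For a universal quantifier, place them side by side with a $+$ column between them. For an existential quantifier, stack them with a $-$ row between them. The chains exist by induction. To colour a cell, descend one branch of the recursion. □

Scale $\mathcal B$ to a unit square, so that its cells have sides at least $h=2^{-r-1}$. Let $-\mathcal B$ be the board with the colours reversed. Define $C(u,v)\in\{2,-2\}$, even in $u$, by the following table of signs.

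| | $0<u<1$ | $1<u<2$ | $2<u<15$ | $15<u<16$ | $u>16$ |
|---|:-:|:-:|:-:|:-:|:-:|
| $v>1$ | $+$ | $+$ | $+$ | $+$ | $+$ |
| $0<v<1$ | $+$ | $-$ | $-$ | $-\mathcal B$ | $-$ |
| $-1<v<0$ | $+$ | $\mathcal B$ | $+$ | $+$ | $-$ |
| $v<-1$ | $-$ | $-$ | $-$ | $-$ | $-$ |

Let $\omega(t)=\frac{35}{8}(1-16t^2)_+^3$, which has integral one. For $q>0$, let $C_q$ be the convolution of $C$ with $q^{-2}\omega(u/q)\omega(v/q)$.

By a *spline* we mean a $C^2$ piecewise polynomial function of one variable with finitely many rational knots and rational coefficients. Fix an even spline $\chi$ with values in $[0,1]$ that equals $1$ for $|u|\in[\frac12,\frac52]\cup[\frac{29}2,\frac{33}2]$ and vanishes unless $|u|\in(\frac14,3)\cup(14,17)$. Put
$$g=(1-\chi(u))\,C_1+\chi(u)\,C_h,\qquad Z=\{(u,v):|g(u,v)|\le1\}.$$
Then $g$ is $C^2$, and $g=2\operatorname{sgn}v$ for $|v|\ge\frac54$. With $\kappa(t)=4\int_0^t\omega$, we have
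$$g=\begin{cases}\kappa(v+1),&|u|\le\frac14,\\ \kappa(v+1)-\kappa(v)+\kappa(v-1),&3\le|u|\le14,\\ \kappa(v-1),&|u|\ge17.\end{cases}\tag{2.2}$$
Define $b\in(0,\frac14)$ by $\kappa(b)=1$. Over the first two ranges in (2.2), $Z$ consists of the strips
$$Z_c=\{|u|\le\tfrac14,\ |v+1|\le b\},\qquad Z_j=\{3\le|u|\le14,\ |v-j|\le b\}\quad(j=-1,0,1).$$
On $Z_c\cup Z_{-1}\cup Z_1$ we have $g'_v\ge4\omega(b)>0$, and on $Z_0$ we have $g'_v<0$.

Set $\sigma=-1$ if $\Psi$ is true and $\sigma=1$ if $\Psi$ is false.

**Lemma 2.8.** *There is a compact set $N\subseteq Z\cap\{|u|<17\}$, symmetric under $u\mapsto-u$ and containing $Z_c$, such that*
$$N\cap\{3\le|u|\le14\}=Z_\sigma\cup(Z_0\cap\{|u|\ge6\}).$$
*Its boundary relative to $Z$ is $W=Z_0\cap\{|u|=6\}$.*

*Proof.* We use polygonal arcs that follow a line $v=\pm\frac12$ and cross a board through the centres of the cells of a chain. A left-to-right chain is joined to this line by vertical steps at distance $\frac14$ from the board. In the maximum norm, each arc below stays at least $h/2$ away from the opposite colour, and at least $\frac12$ away wherever $\chi<1$. Thus $|g|=2$ on it, and it misses $Z$.

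Suppose that $\Psi$ is true. A symmetric $+$ arc joins $(-3,-\frac12)$ to $(3,-\frac12)$. Let $N_1$ be the part of $Z\cap\{|u|\le3\}$ below it. A $-$ arc joins $(14,\frac12)$ to $(17,\frac12)$ through $-\mathcal B$. Let $N_2$ be the part of $Z\cap\{14\le u\le17\}$ below it.

Suppose that $\Psi$ is false. A $-$ arc runs left from $(3,\frac12)$, descends through $\mathcal B$ and continues vertically to $v=-\infty$. Let $N_1$ be the part of $Z\cap\{|u|\le3\}$ that is not separated from the line $u=0$ by this arc or its mirror image. A $+$ arc runs right from $(14,-\frac12)$, rises through $-\mathcal B$ and continues to $v=+\infty$. Let $N_2$ be the part of $Z\cap\{14\le u\le17\}$ on its upper left side.

In both cases, $N_1$ and $N_2$ are open and closed in the corresponding parts of $Z$. The set $N_1$ contains $Z_c$ and meets $|u|=3$ exactly in the ends of $Z_\sigma$. The set $N_2$ meets $u=14$ exactly in the ends of $Z_\sigma\cup Z_0$, and it misses $u=17$. Take for $N$ the union of $N_1$, $Z_\sigma$, $Z_0\cap\{|u|\ge6\}$, $N_2$ and the mirror image of $N_2$. □

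Next, fix an odd spline $f$ with $f'>0$ such that
$$f(u)=2u\ \text{ on }[\tfrac14,4],\qquad f(u)=\frac{u+55}{6}\ \text{ on }[6,\infty),$$
and such that $f(u)-u$ has exactly $2k-5$ zeros in $(-\frac14,\frac14)$, all rational and simple. To arrange these zeros, add to $u$ a small positive multiple of a monic odd polynomial with $2k-5$ simple rational roots in $(-\frac18,\frac18)$. Then pass to $2u$ on $[\frac18,\frac14]$ with a monotone cutoff.

The sign of $f'-1$ alternates at these zeros and is positive at the outermost ones. If $k\ge4$, fix $u_0$ strictly between the two largest of them. Then $0<f(u_0)<u_0<\frac14$.

Fix also an odd nondecreasing spline $\tilde f$ that equals $f$ on $[0,4]$, $2u$ on $[4,6]$ and $13$ on $[7,\infty)$. Let $\beta$ be a spline with values in $[0,1]$ that equals $1$ for $|v|\le\frac14$ and $0$ for $|v|\ge\frac34$. Put
$$\phi(u,v)=(1-\beta(v))f(u)+\beta(v)\tilde f(u).$$
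Thus $\phi=f$ for $|u|\le4$ and on $Z_{\pm1}$, while $\phi=\tilde f$ on $Z_0$. Moreover,
$$\tfrac{23}{2}\le\phi(u,v)<u\qquad(u\ge14).\tag{2.3}$$
For $\zeta=(u,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$, define
$$G(\zeta)=(-g(u,v),\,z),\qquad S(\zeta)=\Big(\phi(u,v)-u\big(1-\|G(\zeta)\|^2\big),\ G(\zeta)\Big).$$

**Lemma 2.9.** *The map $S$ has exactly $2k+1$ zeros, all nondegenerate and independent of $\Psi$. Those of index $+1$ are the four points $(\pm11,\pm1,0)$ and, if $k\ge4$, a further $k-3$ points $(u,-1,0)$ with $|u|<u_0$.*

*Proof.* A zero satisfies $z=0$, $g=0$ and $\phi=u$. The last equation fails for $\frac14\le|u|\le3$ and for $|u|\ge14$. By (2.2), the zeros are the $2k-5$ points $(u,-1,0)$ with $f(u)=u$ and $|u|<\frac14$, the four points $(\pm11,\pm1,0)$, and the two points $(\pm13,0,0)$. At each of them $S'=\operatorname{diag}(\phi'_u-1,-g'_v,I)$, which gives the indices. □

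We call the zeros of index $+1$ other than $(\pm11,-\sigma,0)$ *hidden*. They lie over $N$. Put
$$Q=[-18,18]\times[-2,2]^{n-1},\qquad m(\zeta,\varepsilon)=\varepsilon+\|G(\zeta)\|^2,$$
$$\mathcal D=\{(\zeta,\varepsilon):(u,v)\in N,\ \varepsilon\ge0,\ m\le1\}.$$
This is a compact subset of $\operatorname{int}Q\times[0,1]$. By Lemma 2.8, a boundary point of $\mathcal D$ with $\varepsilon>0$ has $m=1$ or $(u,v)\in W$.

**Lemma 2.10.** *For all sufficiently small $\rho>0$, uniformly in $\Psi$, the following holds. Let $a\in\mathbb R^n$ be arbitrary, let $\|P\|_{C^1}\le\rho$ on $Q\times[0,2]$, and put*
$$E(\zeta,\varepsilon)=S(\zeta)+\varepsilon ue_1+P(\zeta,\varepsilon)-\varepsilon a.$$
*Consider a $C^1$ curve in $\mathcal D\cap\{\varepsilon>0\}$ that starts on $\partial\mathcal D$ and satisfies $E=0$ and $\operatorname{sgn}\dot\varepsilon=-\operatorname{sgn}\det E'_\zeta$. Its $\zeta$-component cannot converge to a point within distance $\rho$ of a hidden zero.*

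*Proof.* The constants in $O(\rho)$ depend only on $n$ and the fixed splines. In particular, they do not depend on $\Psi$ or $a$.

*Step 1: estimates for a constant of the curve.* Write $a=(a_1,a')$, and let $\tau\in(0,1]$ solve $\tau+\tau^2\|a'\|^2=1$. Put $\alpha=\tau a_1$, which is constant, and $t=\varepsilon/\tau>0$.

The last $n-1$ equations give $G=\varepsilon a'+O(\rho)$. Since $\|G\|\le1$, it follows that $m=\tau t+(1-\tau)t^2+O(\rho)$. As $m\le1$, we obtain
$$t\le1+O(\rho),\qquad t^2-O(\rho)\le m\le t+O(\rho).\tag{2.4}$$
The first equation reads
$$t\alpha=\phi-u(1-m)+O(\rho).\tag{2.5}$$
We draw three conclusions about points of the curve.

(a) *If $m=1$, then $\alpha=\phi+O(\rho)$.* Indeed, (2.4) gives $t=1+O(\rho)$.

(b) *If $u\ge4$ and $\phi=2u$, then $\alpha\ge2u-O(\rho)$.* Indeed,
$$t\alpha=u(1+m)+O(\rho)\ge(u-O(\rho))(1+t^2)\ge2t\,(u-O(\rho)).$$
In the same way, $u=-4$ implies $\alpha\le-8+O(\rho)$.

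(c) *If $u\in\{u_0,12\}$ and $\phi=f(u)$, then $\alpha\le f(u)+O(\rho)$.* Here $d=u-f(u)$ is a positive constant, and
$$t\alpha=um-d+O(\rho)\le ut-(d-O(\rho)).$$
Divide by $t$ and use $t\le1+O(\rho)$.

*Step 2: the curve does not start over $Z_c\cup Z_\sigma$.* At such an initial point $m=1$. With $J=\operatorname{diag}(-g'_v,I)$, we then have
$$E'_\zeta=\begin{pmatrix}f'(u)&2uG^{\mathsf T}J\\0&J\end{pmatrix}+O(\rho).$$
On these strips, $f'$ and $g'_v$ lie between positive constants. So $E'_\zeta$ has a uniformly bounded inverse and a negative determinant. Hence $\dot\varepsilon>0$.

Differentiate $E=0$ and use $\varepsilon a-\varepsilon ue_1=S+P$ to get
$$E'_\zeta\Big(\varepsilon\frac{d\zeta}{d\varepsilon}\Big)=S+P-\varepsilon P'_\varepsilon=S+O(\rho).$$
Thus $\varepsilon\,d\zeta/d\varepsilon$ is uniformly bounded, and the last $n-1$ rows give $\varepsilon\,dG/d\varepsilon=G+O(\rho)$. Consequently,
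$$\varepsilon\frac{dm}{d\varepsilon}=\varepsilon+2\|G\|^2+O(\rho)\ge1-O(\rho)>0.$$
The curve would leave $\mathcal D$ at once, which is impossible.

*Step 3: the other initial points.* Suppose that $\zeta$ converges to a point within $\rho$ of a hidden zero $p$. The hypotheses are invariant under conjugation by the reflection $u\mapsto-u$, so assume that $u\ge0$ initially. By Step 2, two cases remain.

In the first case, the curve starts with $\frac14\le u\le3$ and $m=1$. Then (a) gives
$$\tfrac12-O(\rho)\le\alpha\le6+O(\rho).$$
If $p=(\pm11,\sigma,0)$, the curve meets $|u|=4$, and (b) gives $|\alpha|\ge8-O(\rho)$. Otherwise $k\ge4$, the curve meets $u=u_0$, and (c) gives $\alpha\le\frac14+O(\rho)$. Both are impossible for small $\rho$.

In the second case, the curve starts over $N\cap\{u\ge14\}$ or over $Z_0\cap\{u\ge6\}$. Then
$$\alpha\ge\tfrac{23}{2}-O(\rho).$$
If $m=1$, this follows from (a), (2.3) and the bound $\tilde f\ge12$ on $[6,\infty)$. If the initial point lies over $W$, it follows from (b) with $u=6$. By Lemma 2.8, to approach $p$ the curve must pass over $Z_\sigma\cap\{u=12\}$. There (c) gives $\alpha\le\frac{67}{6}+O(\rho)$. This is again impossible, since $\frac{67}6<\frac{23}2$. □

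We now transfer this model to equation (1.1).

*Proof of Theorem 2.4.* Fix $\rho$ as in Lemma 2.10. Take it so small that the closed $\rho$-balls about the zeros of $S$ are disjoint, lie over the interiors of their strips, and satisfy $\|G\|<1$.

*The map $T_\Psi$.* Let $\delta\in(0,1)$ be a small rational number, chosen below, and put $\Lambda=\operatorname{diag}(\delta,\delta^2,\dots,\delta^2)$. Fix an integer $R$ such that $Q\subset\{\|\zeta\|<R\}$. Consider the maps
$$S_0=S,\quad S_1=(-u,1-v,z),\quad S_2=(-u,-v,z),$$
$$S_3=(-v,u,z),\quad S_4=\zeta,\quad S_5=\delta^{-3}\Lambda\zeta.$$
For $\|\zeta\|\ge R$, no convex combination of two consecutive maps vanishes. Only the first pair needs comment. A zero would have $z=0$, and then $-g$ has the sign of $1-v$. Hence $v=1$, $G=0$ and $|u|>18$. By (2.3), both first components then have the sign of $-u$.

Using spline cutoffs in $\|\zeta\|^2$, pass from $S_j$ to $S_{j+1}$ in the shell $R+j\le\|\zeta\|\le R+j+1$, for $j=0,\dots,4$. The resulting $C^2$ map $\hat S$ equals $S$ on $Q$ and has the same zeros as $S$. Define
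$$T_\Psi(y)=\delta^3\hat S(\Lambda^{-1}y).$$
Then $T_\Psi(y)=y$ outside $B_1=\{\|y\|\le(R+5)\delta\}$, and $B_1\subset\operatorname{int}K$ for small $\delta$.

The map $T_\Psi$ is piecewise polynomial with rational coefficients. Evaluating $g$ and its derivatives at a point requires the colours of at most four cells. Lemma 2.7 therefore gives the claim on computability.

*The solutions.* The map $\hat S$ depends on $\Psi$ only where $|v|\le\frac54$ and $|u|\in[\frac14,3]\cup[14,17]$. There $\|\hat S\|\ge\frac1{20}$. This is clear if $\|z\|\ge\frac1{20}$. Otherwise $\zeta\in Q$, and either $\|G\|\ge\frac1{20}$ or the first component of $S$ has modulus at least $\frac14-\frac{17}{400}$.

Take the balls of radius $\rho\delta^2$ about the zeros of $T_\Psi$. Let $U_1^\pm$ and $U_2^\pm$ be those about $\Lambda(11,\pm1,0)$ and $\Lambda(-11,\pm1,0)$. By the preceding bound and the inverse function theorem, there is $\eta\in(0,\delta)$, independent of $\Psi$, with the following property. If $\|T-T_\Psi\|_{C^1}\le\eta$, then $T$ has one zero in each ball, nondegenerate and with unchanged index, and no other zeros.

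For $y\notin B_1$ we have $\langle T(y),y\rangle\ge\|y\|^2-\eta\|y\|>0$. This gives (1.2) with $B_0=\{0\}$, and it excludes solutions on $\partial K$. Hence (1) holds.

*A change of variables.* By Assumption 2.2, the map
$$(x,l)\mapsto(y,\lambda)=\Big(s(x,l),\ \frac{l}{1-l}\Big)$$
is a $C^2$ diffeomorphism near the origin, with $\det s'_x>0$. The function $e(y,\lambda)=(1+\lambda)(x-y)$ is $C^2$, and both $e$ and $e'_\lambda$ vanish at $\lambda=0$. Therefore
$$e=O(\lambda^2),\qquad e'_\lambda=O(\lambda),\qquad e'_y=o(\lambda)\qquad\text{as }(y,\lambda)\to0.\tag{2.6}$$
In these variables, $H/(1-l)=T(y)+\lambda(y-x^0)+e(y,\lambda)$.

Substitute $y=\Lambda\zeta$ and $\lambda=\delta^2\varepsilon$. For small $\delta$, the coordinates $(\zeta,\varepsilon)$ cover $Q\times[0,2]$. On this set $H=(1-l)\delta^3E$, where $a=x^0/\delta$ and
$$P=\delta\varepsilon\,(0,v,z)+\delta^{-3}e(\Lambda\zeta,\delta^2\varepsilon)+\delta^{-3}(T-T_\Psi)(\Lambda\zeta).$$
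The first two terms do not involve $\Psi$ or $x^0$, and by (2.6) they tend to zero in $C^1$ as $\delta\to0$. Fix $\delta$ so that their sum has $C^1$ norm at most $\rho/2$, and then require $\eta\le\rho\delta^3/2$. Now $\|P\|_{C^1}\le\rho$, and (2.1) becomes $\operatorname{sgn}\dot\varepsilon=-\operatorname{sgn}\det E'_\zeta$.

*The end of the path.* Let $x^0$ be regular. By Lemma 2.6, $\Gamma$ converges to $(y^*,0)$ for some zero $y^*$ of $T$. Along the way $H'_x\to T'(y^*)$. If $y^*$ had index $-1$, then (2.1) would make $l$ eventually increasing, contrary to $l\to0$.

Suppose that $\Lambda^{-1}y^*$ is within $\rho$ of a hidden zero. Then $\Gamma$ eventually stays in the compact set that corresponds to $\mathcal D$. It starts outside this set, at $l=1$. Its part after the last entry is a curve forbidden by Lemma 2.10.

Hence $y^*$ lies in a ball about $\Lambda(\pm11,-\sigma,0)$, which proves (2). □

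*Proof of Theorem 2.5.* Here $H=(1-l)T(x)+l(x-x^0)$, and $\mathcal X$ is $C^1$-open. A regular path together with its nondegenerate endpoint is a compact regular arc, transverse to $l=0$ and $l=1$. By the implicit function theorem, it persists under small changes of $x^0$ and small $C^1$ changes of $T$. This proves both openness assertions, and it remains to prove density.

A map $T\in\mathcal X$ has degree one, so it has a zero of index $-1$. Translate this zero to the origin. After an arbitrarily small $C^1$ change, $T(x)=Mx$ near a closed ball $U$ about $0$, where $\det M<0$ and $M$ has distinct eigenvalues.

Let $\theta$ be smooth, zero on $U$, positive off $U$ and constant near infinity. Replace $T$ by $T+\theta d$, where $d\in\mathbb R^n$ is small. By the parameterized Sard theorem, we may choose $d$ so that, for $x^0=0$, the matrix $H'$ has rank $n$ at all zeros with $x\notin U$ and $0<l<1$. Zeros with $l=0$ or $l=1$ are also regular.

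At a zero with $x\in U\setminus\{0\}$, the vector $x$ is an eigenvector of $M$ for a simple negative eigenvalue. Then $H'_l=x-Mx$ lies outside the range of $H'_x$, so the rank is again $n$. Thus, for $x^0=0$, the only singular zeros are the points $(0,l_j)$, where $(1-l_j)\mu_j+l_j=0$ and $\mu_j$ runs through the negative eigenvalues of $M$.

Near $(0,l_j)$, split $\mathbb R^n$ into the eigenline of $\mu_j$ and its invariant complement. The equation $H=0$ determines the complementary part of $x$ as a smooth function of $(l,x^0)$ that vanishes for $x^0=0$. The coordinate $x_j$ along the eigenline satisfies
$$(1-\mu_j)(l-l_j)\,x_j=l\,x_j^0.\tag{2.7}$$
For $x^0=0$ this is a cross. For small $x_j^0\ne0$ it is a hyperbola, whose branches pair the two vertical half-edges of the cross with the two horizontal ones. The two signs of $x_j^0$ give the two possible pairings.

For $x^0=0$, consider the component of the compact set $H^{-1}(0)\subset\mathbb R^n\times[0,1]$ that contains the axis $\{0\}\times[0,1]$. It is a finite graph. Orient its edges by the rule $\Delta<0$ of Lemma 2.6. Then $(0,1)$ and the zeros of index $-1$ are sources, and the zeros of index $+1$ are sinks, all of degree one.

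Both pairings at a crossing respect the orientation. So each crossing has two incoming and two outgoing half-edges, and any incoming one can be paired with any outgoing one. The signs of the $x_j^0$ can be chosen independently. By (2.7) near the crossings and the implicit function theorem elsewhere, every simple directed path from $(0,1)$ to a sink is therefore followed by $\Gamma$ for some small regular $x^0$.

Let $V$ be the set of vertices to which there is a directed path from $(0,1)$. No edge leaves $V$. The source $(0,0)$ is not in $V$ and the graph is connected, so some edge enters $V$. Hence the sum over $V$ of in-degree minus out-degree is at least one. In this sum, crossings contribute $0$, the vertex $(0,1)$ contributes $-1$, and each sink contributes $1$. So $V$ contains at least two sinks, and both are reachable. □

**Remark 2.11.** (1) Using a quantified formula as a planar switch between one wire and three wires is an idea of Goldberg [7]. What removes the dependence on the starting point is the term $u\|G\|^2$ in $S$, together with Lemma 2.10. The estimates of that lemma are uniform over all $a\in\mathbb R^n$.

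(2) For $K=\mathbb R^n$ and $s(x,l)=x$, a zero $y$ is reached from the regular starting point $x^0=y$ whenever $T'(y)$ has no eigenvalue in $(-\infty,0]$. This covers all zeros of index $+1$ when $n=1$, so the condition $n\ge2$ in Theorem 2.4 cannot be dropped. It also covers nondegenerate local minimizers when $T$ is a gradient.

(3) The maps $T_\Psi$ are neither monotone nor affine. Their derivatives are independent of $\Psi$ near the solutions, but are exponentially large in $r$ near the boards. Theorem 2.4 makes no claim about the null set of irregular starting points, and Theorem 2.5 is proved only for the unconstrained homotopy.

The next example shows that the conclusion of Theorem 2.5 does not hold on all of $\mathcal X$.

**Example 2.12.** Let $K=\mathbb R^2$, $s(x,l)=x$ and $k\ge1$. Take $k$ disjoint closed discs in $\{v>3\}$ with centres on the $v$-axis. Let $g$ be smooth and equal to $v-1$ outside the discs, and let $g(0,\cdot)$ have exactly two zeros in each disc, both simple. Put
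$$T(u,v)=\big(u(g^2-1),\,-g\big)$$
on a large ball, and join this map to the identity through $S_1,\dots,S_4$ as above. Then $T\in\mathcal X$ has $2k+1$ zeros.

With $\lambda=l/(1-l)$, the first homotopy equation in the ball is $u(g^2+\lambda-1)=\lambda x_1^0$. We have $g^2+\lambda>1$ on the boundaries of the discs and near $l=1$. So a path that ends inside a disc passes through a point of that disc with $g^2+\lambda=1$, which forces $x_1^0=0$. Since a reachable zero is reached from an open set of starting points, only $(0,1)$ is reachable.

**Corollary 2.13.** *Fix $n\ge2$, and fix $K$ and $s$ satisfying Assumptions 2.1 and 2.2. There is $\varepsilon_0>0$ for which the following task is PSPACE-hard: given a polynomial-time program that evaluates a $C^2$ operator satisfying (1.2), output a point within $\varepsilon_0$ of some reachable solution. It remains PSPACE-hard when the solution set is one fixed, known set of seven nondegenerate points.*

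*Proof.* Apply Theorem 2.4 with $k=3$ and $T=T_\Psi$, and put $\varepsilon_0=\delta^2/2$. A reachable solution exists, and every reachable solution has second coordinate $\delta^2$ if $\Psi$ is true and $-\delta^2$ if $\Psi$ is false. The sign of the second coordinate of the output therefore decides $\Psi$. □
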